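# On the fluctuations of the extreme eigenvalues of the estimated fourth-order cumulants matrix of a high-dimensional Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the empirical fourth-order cumulants matrix of $N$ samples of an $M$-dimensional complex Gaussian white noise. Gouédard and Loubaton stated that, when $M^2/N$ has a positive limit, its extreme eigenvalues converge to the endpoints of a shifted Marcenko-Pastur law. We determine their fluctuations. The largest eigenvalue obeys the Tracy-Widom law whenever $M\to\infty$ and $M^2/N$ stays bounded. So does the smallest one if $M(M+1)/(2N)$ stays below a constant less than 1. In both cases the Marcenko-Pastur endpoint has to be corrected by an explicit term. We also prove the Tracy-Widom law for the cumulants matrix of the whitened observations. The correction then vanishes, and the spatial covariance of the noise may be arbitrary.

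**Keywords:** Fourth-order cumulants, large random matrices, Tracy-Widom law, loop equations.

## 1 Introduction

Many blind source separation methods rely on the dominant eigenvectors of the $M^2\times M^2$ matrix of fourth-order cumulants of the observations, computed either directly [1] or after whitening [7]. One must then decide which eigenvalues of the estimated matrix $\hat C_N$ are too large to be due to the noise. Setting a threshold with a prescribed false alarm probability requires the distribution of the extreme eigenvalues in the absence of sources.

The noise-only model was studied by Gouédard and Loubaton [11]. They showed that $\|\hat C_N\|\to0$ if $M^2\log N/N\to0$. Their main theorem concerns the regime $c_N=M(M+1)/(2N)\to c_*\in(0,1]$. It gives a shifted Marcenko-Pastur (MP) limit for the spectrum, and states that the extreme eigenvalues converge to $2\sigma^4(c_*\pm2\sqrt{c_*})$, where $\sigma^2$ is the noise variance. Their argument replaces the empirical covariance $\hat R_N$ by $\sigma^2I$, which leaves the sample covariance matrix of the vectors $y_n\otimes y_n$.

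Much is known about matrices of the latter kind. For tensor models, the limit of the largest eigenvalue is studied in [2] and the MP law in [6], [17]. For general columns with concentrated quadratic forms, local laws are proved in [9], [13], and Tracy-Widom limits in [8], [14], [18]. The closest result is that of Ma, Yu and Zhou [14], who allow the norms of the columns to fluctuate and compute the resulting shift of the edge.

These theorems do not give the fluctuations of $\hat C_N$, for two reasons. First, $\hat C_N$ is not a sample covariance matrix. When $N\asymp M^2$, replacing $\hat R_N$ by $\sigma^2I$ causes an error of norm $M^{-1/2}$, whereas the fluctuations have size $M^{-4/3}$. This error depends on the same observations, and is quadratic in their empirical distribution. Second, a centered quadratic form in $y_n\otimes y_n$ can be $\sqrt M$ times larger than the Frobenius norm of its matrix, so the concentration hypothesis of these papers fails.

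We treat $\hat C_N$ itself. With $L=M(M+1)/2$ and $s=\sqrt{c_N}$, we prove that
$$\lambda_{\max}(\hat C_N)=2\sigma^4\Big(2s+s^2+\frac{4s^3(2+s)}{(1+s)M}+\frac{s(1+s)^{4/3}}{L^{2/3}}\,\mathcal X_N\Big),$$
where $\mathcal X_N$ converges in law to the Tracy-Widom distribution. The ratio $c_N$ only has to be bounded, and may tend to 0 at any rate. The complete statement, which includes the smallest eigenvalue and the whitened matrix, is Theorem 1.

Section 2 reduces all these questions to one family of matrices. Section 3 locates its extreme eigenvalues. The key point is that the partial trace of the resolvent, which measures the failure of concentration just described, is small near the edge. Section 4 derives the edge loop equations and concludes by a theorem of Bourgade and Huang [5], a route followed for sample covariance matrices in [18]. We also borrow the conditioning on the norms from [14], recursive moment estimates from [12], and the multiscale bootstrap from the local law literature (see [3]).

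**General notations.** The columns of the $M^2\times L$ matrix $\Gamma$ form an orthonormal basis of the symmetric tensors. For $M\times M$ matrices $a,b$, we put
$$a\circ b=2\Gamma^*(a\otimes b)\Gamma=b\circ a,\qquad \rho(a)=\tfrac12\,a\circ a,\qquad d(a)=a\circ I .$$
The map $\rho$ is multiplicative. The adjoint of $d$ is defined by $\mathrm{Tr}(a\,d^*A)=\mathrm{Tr}(d(a)A)$. The matrix $d^*A$ is twice a partial trace of $\Gamma A\Gamma^*$, so $d^*$ preserves positivity. For an $L\times L$ matrix, $\langle A\rangle=L^{-1}\mathrm{Tr}A$ and $A^\circ=A-\langle A\rangle I$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

An event holds with high probability (w.h.p.) if its complement has probability $O(L^{-k})$ for every $k$. We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le L^\delta Y$ w.h.p. for every $\delta>0$, uniformly in the indices and spectral parameters.

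## 2 Presentation of the problem.

Let $y_1,\dots,y_N$ be i.i.d. $\mathcal N_c(0,\sigma^2I_M)$ vectors, and set
$$\hat R_N=\frac1N\sum_n y_ny_n^*,\qquad S_N=\frac1{2N}\sum_n\rho(y_ny_n^*).$$
The matrix $\hat C_N$ has entries $\frac1N\sum_n y_{i,n}y_{k,n}\bar y_{j,n}\bar y_{l,n}-\hat R_{ij}\hat R_{kl}-\hat R_{il}\hat R_{kj}$. Equivalently,
$$\hat C_N=2\sigma^4\,\Gamma K_N\Gamma^*,\qquad K_N=\sigma^{-4}\big(S_N-\rho(\hat R_N)\big).$$
Apart from $M^2-L$ zeros, its eigenvalues are those of $2\sigma^4K_N$. The cumulants matrix of the whitened vectors $\hat R_N^{-1/2}y_n$ is $2\Gamma\tilde K_N\Gamma^*$, where
$$\tilde K_N=\rho(\hat R_N)^{-1/2}S_N\,\rho(\hat R_N)^{-1/2}-I .$$
Multiplying all the $y_n$ by an invertible matrix changes the whitened vectors by a common unitary matrix. The law of the spectrum of $\tilde K_N$ is therefore the same for every nonsingular noise covariance. From now on $\sigma=1$.

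Let $s=\pm\sqrt{c_N}$, so that $Ns^2=L$. We study the largest eigenvalue of $K(\theta)/s$, where
$$K(\theta)=S_N-\theta\rho(\hat R_N)-(1-\theta)I,\qquad \theta\in\mathbb R .$$
A negative $s$ corresponds to the smallest eigenvalue of $K(\theta)$. We have $K_N=K(1)$. A congruence by $\rho(\hat R_N)^{1/2}$ shows that
$$\lambda_{\max}(\tilde K_N/s)\le x\iff\lambda_{\max}\big(K(1+sx)/s\big)\le x. \tag{1}$$
Except in Theorem 1, we assume that, for a fixed $\tau>0$,
$$-1+\tau\le s\le\tau^{-1},\qquad|\theta|\le\tau^{-1},\qquad N\le L^{1/\tau}. \tag{2}$$
Both $s$ and $\theta$ may vary with $M$, and constants may depend on $\tau$. The centering and the scale will be
$$E(s,\theta)=2+s+\frac{4\,(\theta-1-s)\,(\theta-(1+s)^2)}{(1+s)M},\qquad\gamma=(1+s)^{4/3}L^{-2/3}. \tag{3}$$

Write $y_n=\sqrt{r_n}\,u_n$, where $u_n$ is uniform on the unit sphere and independent of $r_n$. Put $v_n=u_nu_n^*-I/M$, $\pi_n=\rho(u_nu_n^*)$ and $\bar r=\sum_nr_n/(MN)$. Then $\pi_n$ is a rank one projection, $\hat R_N=\bar rI+\sum_nr_nv_n/N$, and $\rho(v_n)=\pi_n-d(v_n)/M-I/M^2$. Expanding $\rho(\hat R_N)$ gives $K(\theta)/s=H+\chi I$, with
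$$H=\sum_nh_n+\sum_{n<n'}\beta_{nn'}\,v_n\circ v_{n'},\qquad h_n=a_n\pi_n^\circ+b_nd(v_n), \tag{4}$$
$$a_n=\frac{sr_n^2}{2L}\Big(1-\frac{2\theta}N\Big),\qquad b_n=-\frac{\theta sr_n}{L}\Big(\bar r-\frac{r_n}{MN}\Big),\qquad\beta_{nn'}=-\frac{\theta r_nr_{n'}}{sN^2}.$$
The scalar $\chi$ depends only on the $r_n$, and
$$s\chi=\frac1N\sum_n\xi_n-\theta(\bar r^2-1)+O_\prec(N^{-1}),\qquad \xi_n=\frac{r_n^2}{2L}-1 .$$
The variables $\xi_n$ and $r_n/M-1$ are centered and $O_\prec(M^{-1/2})$, so their averages are $O_\prec((MN)^{-1/2})$. Hence $\chi\prec L^{-3/4}$.

W.h.p., $|r_n/M-1|\le L^{-1/5}$ for all $n$. *Unless otherwise stated, we condition on radii with this property.* All estimates are uniform in them. In particular,
$$a_n=s\big(1+O(L^{-1/5})\big),\qquad b_n=O(|s|/M),\qquad\beta_{nn'}=O(|s|^3/L).$$
Define $D_n=\sum_{n'\ne n}\beta_{nn'}v_{n'}$ and $q_n=v_n\circ D_n$. Then $H=\sum_n(h_n+q_n/2)$, while $D_n$ and $H-h_n-q_n$ are independent of $u_n$. We denote by $\mathbb E_n$ the expectation over $u_n$.

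We recall the matrix Bernstein inequality [16]. If independent centered Hermitian matrices $X_n$ of size at most $L$ satisfy $\|X_n\|\le B$ and $\|\sum\mathbb EX_n^2\|\le v$, then $\mathbb P(\|\sum X_n\|>t)\le2L\exp(-t^2/(2v+2Bt/3))$. Since $\|\mathbb Ev_n^2\|\le1/M$ and $\|\mathbb Eh_n^2\|=O(s^2/L)$, it gives
$$\|D_n\|\prec s^2M^{-3/2},\qquad\|H\|\le\ell:=(\log L)^2\quad\text{w.h.p.} \tag{5}$$
For the second bound, note that the double sum in (4) equals $-\frac\theta s[\rho(\sum r_nv_n/N)-\sum\rho(r_nv_n/N)]$. Its norm is $O(1)$ w.h.p., because $\|\sum r_nv_n/N\|\prec(M/N)^{1/2}$.

## 3 Location of the extreme eigenvalues.

The aim of this section is the following unconditional estimate.

**Proposition 1.** *Under (2), $\ \lambda_{\max}(K(\theta)/s)=E(s,\theta)+O_\prec(L^{-2/3})$.*

### 3.1 Two averaging lemmas.

If $e_{ij}$ are the matrix units, direct computation gives
$$d^*I=(M+1)I,\qquad d^*d(a)=(M+2)a+(\mathrm{Tr}\,a)I,$$
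$$d(a)d(b)=d(ab)+a\circ b,\qquad\sum_{i,j}d(e_{ij})A\,d(e_{ji})=d(d^*A). \tag{6}$$
We will also use
$$\|d^*(A^\circ)\|_2\le\|d^*A\|_2\le2\min\big(\|A\|_1,\sqrt M\|A\|_2\big). \tag{7}$$

**Lemma 1.** *Let $U$ be Haar distributed on $U(M)$ and write $X_U=\rho(U)X\rho(U)^*$. Let $X,X',A,B$ be deterministic, with $\|X\|_1,\|X'\|_1\le1$ and $\mathrm{Tr}A=\mathrm{Tr}B=0$. Then $\mathbb EX_U=\langle X\rangle I$ and, with scalar $O(\cdot)$ terms,*
$$\mathbb E[X_UAX'_U]=\big(\langle X\rangle\langle X'\rangle+O(M^{-5})\big)A+O(M^{-4})\,d(d^*A), \tag{8}$$
$$\mathbb E[\mathrm{Tr}(X_UA)\mathrm{Tr}(X'_UB)]=\Big(\frac{\mathrm{Tr}XX'}{L^2}+O(M^{-5})\Big)\mathrm{Tr}AB+O(M^{-4})\,\mathrm{Tr}(d^*A\,d^*B), \tag{9}$$
$$\mathbb E\|d^*(X_UA)\|_2^2\le CML^{-2}\big(\|A\|_2^2+\|d^*A\|_2^2\big). \tag{10}$$

*Proof.* By Pieri's rule [10], the $L\times L$ matrices split under this action into three inequivalent irreducible subspaces. These are $\mathcal V_0=\mathbb CI$, $\mathcal V_1=\{d(a):\mathrm{Tr}\,a=0\}$, and their orthogonal complement $\mathcal V_2$, of dimension $L^2-M^2$. Let $\Pi_j$ be the projection on $\mathcal V_j$, and $\mathcal B_j$ a Hermitian orthonormal basis of $\mathcal V_j$. Schur's lemma gives $\mathbb EX_U=\Pi_0X$ and
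$$\mathbb E[X_U\otimes X'_U]=\sum_{j=0}^2\nu_j\sum_{F\in\mathcal B_j}F\otimes F,\qquad\nu_j=\frac{\mathrm{Tr}(\Pi_jX\,\Pi_jX')}{\dim\mathcal V_j}. \tag{11}$$
We have $\Pi_1X=d(d^*(X^\circ))/(M+2)$, so $\|\Pi_1X\|_2^2\le4/M$. Thus $\nu_0=L\langle X\rangle\langle X'\rangle$, $\nu_1=O(M^{-3})$ and $\nu_2=L^{-2}\mathrm{Tr}XX'+O(M^{-5})$.

The left side of (9) equals $\nu_2\mathrm{Tr}AB+(\nu_1-\nu_2)\mathrm{Tr}(d^*A\,d^*B)/(M+2)$, which proves (9). The sum $\sum_{F\in\mathcal B_j}FAF$ equals $A/L$ for $j=0$, and $(d(d^*A)-4A/M)/(M+2)$ for $j=1$, by (6). The three sums add up to $(\mathrm{Tr}A)I=0$. This proves (8).

Finally, $\|d^*(X_UA)\|_2^2=\sum_{i,j}|\mathrm{Tr}X_UB_{ij}|^2$ with $B_{ij}=A\,d(e_{ij})$. By (9), its mean is at most $CL^{-2}\sum_{i,j}(|\mathrm{Tr}B_{ij}|^2+\|B_{ij}\|_2^2+\|d^*B_{ij}\|_2^2)$. By (6), the three sums are at most $\|d^*A\|_2^2$, $2(M+1)\|A\|_2^2$ and $2M\|d^*A\|_2^2+8\|A\|_2^2$. ∎

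A nonnegative polynomial $f$ of bounded degree in the entries of $u_nu_n^*$ satisfies $f\prec\mathbb E_nf$. Indeed, one can make $f$ homogeneous and apply Gaussian hypercontractivity. We use this to turn second moments into $\prec$ bounds.

**Lemma 2.** *Let $Y=\sum_{n=1}^NZ_n$ take values in a Hilbert space, and let $Y_n$ be independent of $u_n$. Suppose that all these variables are bounded by $L^C$ and that, for deterministic $t_i\ge L^{-C}$,*
$$\|\mathbb E_nZ_n\|\prec t_1,\qquad\|Z_n\|\prec t_2,\qquad\|Y-Y_n\|\prec t_3.$$
*Then $\|Y\|\prec Nt_1+(Nt_2t_3)^{1/2}+t_3$.*

*Proof.* Let $t$ be $L^\delta$ times the asserted bound, and $\Phi(y)=\|y\|^{2k-2}y$. Then
$$\mathbb E\|Y\|^{2k}=\sum_n\mathbb E\big(\mathbb E_nZ_n,\Phi(Y_n)\big)+\sum_n\mathbb E\big(Z_n,\Phi(Y)-\Phi(Y_n)\big).$$
The right side is at most $C_kt\,\mathbb E(\|Y\|+t)^{2k-1}+C_kt^2\,\mathbb E(\|Y\|+t)^{2k-2}$. Young's inequality gives $\mathbb E\|Y\|^{2k}\le C_k't^{2k}$ for every $k$. ∎

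### 3.2 The equation of the edge.

Let $x_0=-1/(1+s)$ and $\mathcal J=[x_0,0]$. On $\mathcal J$, $1+sx$ is bounded below by a positive constant. Up to a common shift $O(|s|/L)$, the eigenvalues of $h_n$ are $a_n+2b_n$ (once), $b_n$ ($M-1$ times) and 0. Hence $T_n(x)=h_n(I+xh_n)^{-1}$ is analytic on a fixed complex neighbourhood of $\mathcal J$, with trace norm $O(|s|)$. Since $\mathrm{Tr}\,h_n=0$,
$$\mathrm{Tr}\,T_n(x)=-x\Big[\frac{(a_n+2b_n)^2}{1+x(a_n+2b_n)}+Mb_n^2\Big]+O(s^2/L)=O(s^2). \tag{12}$$
Cauchy's formula extends such bounds to derivatives. Define
$$\varphi(x)=\sum_n\langle T_n(x)\rangle=-\frac x{1+sx}+O(L^{-1/5}),\qquad\zeta(x)=-\frac1x+\varphi(x).$$
The function $\zeta_0(x)=-1/x-x/(1+sx)$ has a nondegenerate local minimum at $x_0$, with value $2+s$. So $\zeta$ has a real critical point $m_*=x_0+O(L^{-1/5})$. We put $E_*=\zeta(m_*)$ and $\omega=z-E_*$. Then
$$P(z,x):=1+zx-x\varphi(x)=x\omega+(x-m_*)^2g(x),\qquad g(x)=\frac{(1+s)^2}{1+sx}+O(L^{-1/5}). \tag{13}$$
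Here $g$ is analytic, and its estimate follows from the maximum principle. We denote by $\mathcal U$ the complex $c_0$-neighbourhood of $\mathcal J$, for a sufficiently small constant $c_0$.

**Lemma 3.** *(i) With respect to the law of the radii, $E_*=E(s,\theta)+O_\prec(L^{-3/4})$.*

*(ii) Let $x\in\mathcal U$, $\mathrm{Im}\,x>0$, and $\omega=\kappa+i\eta$ with $\kappa\ge0$, $\eta>0$. If $\max(\eta,|P(z,x)|)\le\varpi$ and $\Omega=|\omega|+\varpi$, then*
$$|x-m_*|\le C\Omega^{1/2},\qquad\mathrm{Im}\,x\le C\varpi(1+\Omega^{-1/2}).$$

*Proof.* (i) Up to $O_\prec(M^{-3/2})$, we have $(a_n+2b_n)/s=1+\xi_n-4\theta/M$ and $Mb_n^2/s^2=4\theta^2/M$. Moreover $\mathbb E\xi_n^2=(2M+3)/L$. Let $f(y)=y^2/(1+sxy)$. Expanding (12) and averaging over $n$ gives, uniformly near $x_0$,
$$\zeta(x)=\zeta_0(x)-\frac xM\big[2f''(1)-4\theta f'(1)+4\theta^2\big]+O_\prec(M^{-3/2}).$$
The minimum value is thus obtained, with the same error, by putting $x=x_0$. There $f'(1)=(1+s)(2+s)$ and $f''(1)=2(1+s)^3$, which gives (3).

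(ii) The first bound follows from (13), and implies the second if $\kappa\le\varpi$. Suppose $\kappa>\varpi$, so that $\Omega\le3\kappa$.

On a small fixed disc $|x-m_*|\le c_1$, write $\zeta-E_*=f_1^2$, with $f_1$ analytic, real on the real axis, and $|\mathrm{Im}f_1(x)|\asymp\mathrm{Im}\,x$. As $\zeta(x)=z-P/x$, we get
$$\sqrt\kappa\,|\mathrm{Im}f_1|\le|f_1-\sqrt\kappa|\,|f_1+\sqrt\kappa|\le C\varpi.$$
Outside this disc, we use
$$C\varpi\ge|x|^2\,\mathrm{Im}\,\zeta(x)=\mathrm{Im}\,x\,\Big(1-\frac{|x|^2}{|1+sx|^2}+o(1)\Big).$$
The last factor is bounded below if $c_0$ is small compared with $c_1$, because $|x|<1+sx$ on $\mathcal J\setminus\{x_0\}$. ∎

### 3.3 Removal of one observation.

We put
$$G(z)=(H-z)^{-1},\qquad m(z)=\langle G(z)\rangle,\qquad\Theta(z)=\|d^*(G(z)^\circ)\|_2,$$
and fix $\varepsilon=1/100$ and $\vartheta=L^{-1/12+2\varepsilon}$. We only consider $|z|\le3\ell$ and $|\mathrm{Im}\,z|\ge1/L$. Then $|\mathrm{Im}\,m|\ge L^{-C}$, so all variables below, including $(I+mh_n)^{-1}$, are bounded by a power of $L$. Bounds of type $\prec$ therefore pass to expectations and conditional expectations.

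The hypotheses and conclusions of Lemmas 4 and 5 are understood to hold also when any fixed number of observations is deleted from (4), with $P$, $E_*$ and $m_*$ unchanged. Each step of the proofs uses one more deletion, and finitely many steps give any prescribed exponent. A deletion changes $\varphi$ by $O(1/L)$, which is absorbed in the errors. We therefore write the proofs for $H$ only.

**Lemma 4.** *Let $\mathrm{Re}\,z\ge E_*-L^{-1/2}$. Assume that*
$$m\in\mathcal U\ \text{w.h.p.},\qquad\langle|G|\rangle\prec L^\varepsilon,\qquad\langle|G|^2\rangle\prec\Lambda,\qquad\Theta\prec L\psi,\qquad|m-m_*|+|\omega|\prec\Upsilon, \tag{14}$$
*with deterministic $1\le\Lambda\prec L^{1/3+\varepsilon}$, $(\Lambda/L)^{1/2}\le\psi\prec L^{-1/4+\varepsilon}$ and $L^{-1}\le\Upsilon\prec1$. Then*
$$\Theta\prec L^{1/2}+(\vartheta L\Lambda)^{1/2},\qquad|P(z,m)|\prec L^{-3/4+3\varepsilon}+\Upsilon^{1/2}(\Lambda/L)^{3/4}. \tag{15}$$

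*Proof.* Fix $n$ and drop it from $u,v,\pi,h,q,D$. Let $G'$ be the resolvent of $H-h-q$, and put $\mu=\langle G'\rangle$ and $A=G'-\mu I$. These do not depend on $u$.

*Step 1: a weighted norm.* Let
$$W=\pi+M^{-1}d(uu^*)+L^{-1}I,\qquad\|Y\|_W=\|W^{-1/2}YW^{-1/2}\|.$$
The matrices $W,h,\pi$ commute, $\mathrm{Tr}\,W\le4$, $\mathbb E_nW\le4I/L$ and $\|h\|_W=O(|s|)$. To bound $\mathbb E_n\mathrm{Tr}(WAWA^*)$, diagonalize $W$ and apply (9) to the rank one matrices formed from its eigenvectors. We obtain
$$\|W^{1/2}AW^{1/2}\|_2\prec\psi,\qquad\|W^{1/2}G'\|_2+\|G'W^{1/2}\|_2\prec\Lambda^{1/2}, \tag{16}$$
the second bound coming from $\mathbb E_nW\le 4I/L$. It also holds with $A$ in place of $G'$. Consequently, for any $Y$, even one depending on $u$,
$$\|YG'\|_1+\|YA\|_1\prec\Lambda^{1/2}\|Y\|_W,\qquad\|G'YG'\|_1\prec\Lambda\|Y\|_W. \tag{17}$$

*Step 2: the contribution of $q$.* Put $p=h+q/2$, $Q_0=(I+\mu h)^{-1}$, $Q=(I+\mu h+\mu q)^{-1}$, and
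$$T=hQ_0,\qquad V=hQ_0^2,\qquad\hat T=(h+q)Q,\qquad X=pQ,\qquad X'=QpQ.$$
We claim that each $Y\in\{\hat T-T,\ X-T,\ X'-V\}$ has the form
$$Y=\alpha q+\alpha'\pi q+\alpha''q\pi+F,\qquad\|F\|_W\prec s^2M^{-3/2}, \tag{18}$$
with bounded scalars $\alpha,\alpha',\alpha''$ independent of $u$.

First, $\pm q\le\|D\|(d(uu^*)+2I/M)\le CM\|D\|(W-\pi)$, and $\|W-\pi\|=O(1/M)$. Hence $\|q\|_W\le CM\|D\|$ and $\|W^{-1/2}q\|\le C\sqrt M\|D\|$. Also
$$\mathbb E_nq=0,\qquad\mathrm{Tr}\,q=u^*Du,\qquad q\pi=(1-M^{-1})\,d(D)\pi. \tag{19}$$
Now substitute $Q=Q_0-\mu Q_0qQ_0+\mu^2Q_0qQqQ_0$ in $Y$. Terms with at least two factors $q$ have weighted norm $O(M\|D\|^2)$. The others are of the form $f_1(h)qf_2(h)$. Each $f_i(h)$ is a bounded combination of $I$ and $\pi$, plus a matrix of norm $O(1/M)$ commuting with $W$. Since $\|\pi q\pi\|_W\le2\|D\|$, the claim follows from (5).

Using (17), (18), (19), $\mathbb E_n\pi=I/L$ and $\Lambda^{1/2}\le M\psi$, we deduce
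$$\|Y\|_W\prec s^2M^{-1/2},\qquad|\mathrm{Tr}\,Y|+L\|\mathbb E_nY\|\prec s^2M^{-3/2},$$
$$\mathrm{Tr}\,YA=\alpha\,\mathrm{Tr}\,qA+O_\prec(s^2M^{-1/2}\psi). \tag{20}$$
Furthermore, $\mathrm{Tr}\,qA=\mathrm{Tr}\,vb$ for a matrix $b$ independent of $u$ with $\|b\|_2\le2\|D\|_2\|A\|_2$. Thus
$$|\mathrm{Tr}\,qA|\prec\|b\|_2/M\prec s^2\psi. \tag{21}$$

*Step 3: resolvent identities.* From $I+G'(h+q)=(I+A\hat T)Q^{-1}$ we get
$$G=Q(I+A\hat T)^{-1}G'=\mu Q+Q(I+A\hat T)^{-1}AQ=G'-G'\hat T(I+A\hat T)^{-1}G'. \tag{22}$$
By (16), right multiplication by $A\hat T$ multiplies the weighted norm by $O_\prec(|s|\psi)$. The inverse can therefore be expanded in a geometric series. The last form in (22) gives
$$\|G-G'\|_1\prec|s|\Lambda,\qquad m-\mu=-L^{-1}\mathrm{Tr}(TG'^2)+O_\prec(s^2\psi^2L^{-1/4+\varepsilon}). \tag{23}$$
Define $Z_n=pG-mT_n(m)-\langle T_n(m)\rangle G^\circ$. As $HG=I+zG$,
$$\sum_nZ_n^\circ=(z-\varphi(m))G^\circ-m\sum_nT_n(m)^\circ,\qquad\sum_n\mathrm{Tr}Z_n=LP(z,m). \tag{24}$$

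*Step 4: the partial trace.* The first form in (22) gives $pG=(X-TAT+F')G'$, with $\|F'\|_W\prec s^2\psi L^{-1/4+\varepsilon}$. By (12) and (23), replacing $m,G^\circ$ by $\mu,A$ in the last two terms of $Z_n$ changes $d^*(Z_n^\circ)$ by $O_\prec(s^2\psi^2)$. Hence, in Frobenius norm,
$$d^*(Z_n^\circ)=d^*\big([(X-T)G'+T^\circ A-TATG']^\circ\big)+O_\prec(s^2\vartheta\psi).$$
Each of the three terms contributes $O_\prec(|s|\sqrt M\psi)$. For the middle one this is (10). For the other two it follows from (7), (16), (17), (20) and $\Lambda\le M$.

We next take $\mathbb E_n$. The middle term has mean zero. The mean of the first has trace norm $O_\prec(s^2M^{-3/2}L^\varepsilon)$ by (20). By (8), $\|\mathbb E_nTAT\|_2\prec s^2\sqrt M\psi/L$, so the mean of the third has trace norm $O_\prec(s^2\psi(M\Lambda/L)^{1/2})$. Altogether,
$$\|d^*(Z_n^\circ)\|_2\prec|s|\sqrt M\psi,\qquad\|\mathbb E_nd^*(Z_n^\circ)\|_2\prec s^2\vartheta\psi.$$

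Let $\Xi(x)=\sum_nd^*(T_n(x)^\circ)$. Its terms are independent, centered and of Frobenius norm $O(|s|)$. By Lemma 2 and a net argument, $\Xi$ and $\Xi'$ are $O_\prec(\sqrt L)$ uniformly on $\mathcal U$. By (24),
$$\mathcal Y:=\sum_nd^*(Z_n^\circ)=(z-\varphi(m))\,d^*(G^\circ)-m\,\Xi(m).$$
Replace $G$ by $G'$ in the right side and omit the $n$-th term of $\Xi$. The result is independent of $u_n$, and by (23) it differs from $\mathcal Y$ by $O_\prec(|s|\Lambda)$. Lemma 2 yields
$$\|\mathcal Y\|_2\prec\vartheta L\psi+(L\psi\sqrt M\Lambda)^{1/2}+\Lambda\prec\vartheta^{1/2}L\psi,$$
where we used $\sqrt M\Lambda\le L\psi(M\Lambda/L)^{1/2}\prec\vartheta L\psi$.

Since $-x/(1+sx)\in[0,1]$ on $\mathcal J$, we have $|z-\varphi(m)|\ge\tau/2$ w.h.p. Therefore $\Theta\prec\sqrt L+\vartheta^{1/2}L\psi$. After finitely many repetitions we may take $\psi=(\Lambda/L)^{1/2}$, which we do from now on. This proves the first bound in (15).

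*Step 5: the trace.* The second form in (22) gives
$$\mathrm{Tr}\,pG=\mu\,\mathrm{Tr}X+\mathrm{Tr}X'A-\mathrm{Tr}X'A\hat TA+O_\prec(|s|^3\psi^3).$$
Taylor's formula gives $m\,\mathrm{Tr}\,T_n(m)=\mu\,\mathrm{Tr}\,T+(m-\mu)\mathrm{Tr}\,V+O_\prec(s^2\psi^4)$, and $\mathrm{Tr}\,V=O(s^2)$. With (20) and (23), we obtain
$$\mathrm{Tr}Z_n=\mathrm{Tr}X'A-\mathrm{Tr}\,VATA+\langle V\rangle\mathrm{Tr}(TG'^2)+O_\prec(s^2L^{-3/4+3\varepsilon}). \tag{25}$$
We have $\mathbb E_n\mathrm{Tr}\,VA=0$ and $\|A\|_1\prec L^{1+\varepsilon}$. So, by (20), the first term has conditional mean $O_\prec(s^2L^{-3/4+\varepsilon})$. By (8), the conditional mean of the next two is
$$\langle V\rangle\langle T\rangle(\mathrm{Tr}\,G'^2-\mathrm{Tr}A^2)+O\big(s^2M^{-5}\|A\|_2^2+s^2M^{-4}\|d^*A\|_2^2\big).$$
The leading terms cancel, since $\mathrm{Tr}\,G'^2-\mathrm{Tr}A^2=L\mu^2$. Using Step 4 to bound $\|d^*A\|_2$, we find
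$$|\mathbb E_n\mathrm{Tr}Z_n|\prec s^2L^{-3/4+3\varepsilon}. \tag{26}$$
Without taking expectations, (25), (9), (20) and (21) give
$$\mathrm{Tr}Z_n=\mathrm{Tr}\,VA+\alpha\,\mathrm{Tr}\,qA+O_\prec(s^2\psi L^{-1/4+3\varepsilon})=O_\prec(|s|\psi). \tag{27}$$
Finally, $|P(z,m)-P(z,\mu)|\prec|s|\psi^2\Upsilon$ by (13) and (23). Lemma 2, applied to the second identity in (24), gives the second bound in (15). ∎

### 3.4 Estimates down to the scale $L^{-2/3}$.

For $\eta_1=\mathrm{Im}\,z_1>0$ and $\Delta=1+|z-z_1|/|\mathrm{Im}\,z|$, the spectral theorem gives
$$|G(z)|^2\le\frac{\Delta^2}{\eta_1}\,\mathrm{Im}\,G(z_1),\qquad|G(z)-G(z_1)|\le\frac{\Delta|z-z_1|}{\eta_1}\,\mathrm{Im}\,G(z_1). \tag{28}$$
If $-B\le B'\le B$, positivity of $d^*$ implies $\|d^*B'\|_2\le\|d^*B\|_2$. Applying this to real and imaginary parts, we see that
$$|f(H)|\le\mathrm{Im}\,G(z_1)\ \Longrightarrow\ \|d^*f(H)\|_2\le C\big(M^{3/2}\,\mathrm{Im}\,m(z_1)+\Theta(z_1)\big). \tag{29}$$

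**Lemma 5.** *For $z=E_*+\kappa+i\eta$ with $0\le\kappa\le2\ell$ and $L^{-2/3}\le\eta\le L^{-\varepsilon}$,*
$$\mathrm{dist}(m,\mathcal J)\prec L^{-\varepsilon/4},\quad\langle|G|\rangle\prec L^\varepsilon,\quad|P(z,m)|\prec\eta^{5/8}L^{-1/4},\quad\Theta\prec\vartheta^{1/2}L^{2/3}, \tag{30}$$
$$|m-m_*|\prec|\omega|^{1/2},\qquad\langle|G|^2\rangle=\eta^{-1}\mathrm{Im}\,m\prec|\omega|^{-1/2}. \tag{31}$$

*Proof.* As $\eta^{5/8}L^{-1/4}\le\eta$, (30) implies (31) by Lemma 3(ii).

We start with $\eta=L^{-\varepsilon}$. Deleting an observation changes $m$ by at most $\|h_n+q_n\|_1/(L\eta^2)\prec|s|L^{-1+2\varepsilon}$. Burkholder's inequality then gives $m-\mathbb Em\prec L^{-1/2+2\varepsilon}$.

Suppose that $\mathrm{dist}(\mathbb Em,\mathcal J)\le c_0/2$. By (7), hypothesis (14) holds with $\Lambda=L^{2\varepsilon}$, $\psi=L^{-1/4+\varepsilon}$ and $\Upsilon=1$. Lemma 4 shows that $x=\mathbb Em$ satisfies
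$$1+zx+\frac{x^2}{1+sx}=O(L^{-1/5}).$$
It follows that $|x|\ge c/\ell$, and that $\tilde z:=\zeta_0(x)=z+O(L^{-1/6})$ lies in the upper half-plane. The number $t=s+1/x$ satisfies $t+1/t=s-\tilde z$ and $\mathrm{Im}\,t<0$. So $1/t$ is the Stieltjes transform of the semicircle law at $\tilde z-s$, a point within $O(L^{-\varepsilon})$ of $[2,\infty)$. Hence $1/t$ is within $O(L^{-\varepsilon/2})$ of $[-1,0]$, and $\mathrm{dist}(\mathbb Em,\mathcal J)=O(L^{-\varepsilon/2})$.

The supposition holds at $\kappa=2\ell$ by (5), and hence for all $\kappa$ by continuity. Lemma 4 now gives (30) on this line.

Assume next that (30) holds at $z_1=E_*+\kappa+i\eta_1$, and let $\max(L^{-2/3},L^{-\varepsilon/4}\eta_1)\le\eta\le\eta_1$. By (28) and (31),
$$\langle|G(z)-G(z_1)|\rangle\prec L^{\varepsilon/4}\eta_1|z_1-E_*|^{-1/2}\le L^{-\varepsilon/4}.$$
This proves the first two bounds of (30) at $z$. Together with (13), it also gives $|P(z,m(z))|\prec L^{\varepsilon/2}\eta_1\le L^\varepsilon\eta$. From (29) we get $\Theta(z)\prec L^{3/4+\varepsilon}$.

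Suppose that $|P|\prec\varpi$ for some $\varpi\in[\eta,L^\varepsilon\eta]$. By Lemma 3(ii), hypothesis (14) holds with $\Upsilon=\Omega^{1/2}$, $\psi=L^{-1/4+\varepsilon}$ and $\Lambda=1+\varpi/(\eta\Omega^{1/2})\prec L^{1/3+\varepsilon}$. Lemma 4 gives
$$|P|\prec L^{-3/4+3\varepsilon}+\Omega^{-1/8}\Big(\frac\varpi{L\eta}\Big)^{3/4}\prec\varpi^{5/8}L^{-1/4}\le\varpi^{5/8}\eta^{3/8}.$$
Iteration yields $|P|\prec\eta$. One more application, with $\varpi=\eta$, gives the last two bounds of (30). A bounded number of such steps reaches $\eta=L^{-2/3}$. ∎

*Proof of Proposition 1.* By Lemma 3(i) and $\chi\prec L^{-3/4}$, it is enough to show that
$$|\lambda_{\max}(H)-E_*|\prec L^{-2/3}. \tag{32}$$
Fix a small $\delta>0$. An eigenvalue within $L^{-2/3}$ of $E_*+\kappa$ forces $\langle|G|^2\rangle\ge L^{1/3}/2$ at $E_*+\kappa+iL^{-2/3}$. For $\kappa\ge L^{-2/3+\delta}$, this is excluded w.h.p. by (31). A union bound over a grid and (5) give the upper bound.

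For the lower bound, take $z=E_*+i\eta$ with $\eta=L^{-2/3+\delta}$. By (30), $P=o(\eta)$ w.h.p. Then (13) gives $(m-m_*)^2=i\eta((1+s)^{-4}+o(1))$, so that $\langle|G(z)|^2\rangle\ge c\eta^{-1/2}$. On the event $\lambda_{\max}(H)\le E_*-L^\delta\eta$, however,
$$\langle|G(z)|^2\rangle\le2\langle|G(E_*+iL^\delta\eta)|^2\rangle\prec L^{-\delta/2}\eta^{-1/2}.$$
So w.h.p. this event does not occur. ∎

## 4 Study of the fluctuations of the extreme eigenvalues.

We recall that the Tracy-Widom distribution $F_2$ is the law of the largest point of the Airy point process with $\beta=2$. It is also the limit law of $L^{2/3}(\lambda_{\max}-2)$ for an $L\times L$ GUE matrix with entries of variance $1/L$ [15]. Our main result is the following.

**Theorem 1.** *Let $M\to\infty$, $N=N(M)$, $L=M(M+1)/2$ and $c_N=L/N$. Consider either of the following cases:*

- *$\limsup c_N<\infty$, $s=\sqrt{c_N}$, and $\lambda(\cdot)$ is the largest eigenvalue;*
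- *$\limsup c_N<1$, $s=-\sqrt{c_N}$, and $\lambda(\cdot)$ is the smallest eigenvalue.*

*If the $y_n$ are i.i.d. $\mathcal N_c(0,\sigma^2I_M)$, so that $\hat C_N=2\sigma^4\Gamma K_N\Gamma^*$, then*
$$\frac{L^{2/3}}{s(1+s)^{4/3}}\Big(\lambda(K_N)-2s-s^2-\frac{4s^3(2+s)}{(1+s)M}\Big)\ \Longrightarrow\ F_2. \tag{33}$$
*If they are i.i.d. $\mathcal N_c(0,R)$ for an arbitrary positive definite matrix $R$, then*
$$\frac{L^{2/3}}{s(1+s)^{4/3}}\big(\lambda(\tilde K_N)-2s-s^2\big)\ \Longrightarrow\ F_2. \tag{34}$$

We use the following special case, with $\beta=2$, of Theorem 1.12 in [5].

**Theorem 2 (Bourgade and Huang).** *For each $L$, let $x_1,\dots,x_L$ be real random variables and $b_L$ a real number. Put*
$$\mathcal M(w)=b_L+\sum_i\frac1{x_i-w},\qquad\mathcal K(w,w')=\sum_i\frac1{(x_i-w)(x_i-w')^2}.$$
*Assume that, for every $k\ge0$,*
$$\mathbb E\Big[(\mathcal M(w)^2-w)\prod_{j=1}^k\mathcal M(w_j)+\sum_{j=1}^k\mathcal K(w,w_j)\prod_{l\ne j}\mathcal M(w_l)\Big] \tag{35}$$
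*tends to 0 uniformly for $w,w_1,\dots,w_k$ in compact subsets of $\mathbb C\setminus\mathbb R$. Then $\sum_i\delta_{x_i}$ converges in law, for the vague topology, to the Airy point process.*

We return to the conditional model under (2). We take $x_i=(\lambda_i(H)-E_*)/\gamma$ and $\mathcal M(w)=L\gamma\,(m(E_*+\gamma w)-m_*)$.

**Lemma 6.** *Fix $k$, $c>0$ and a sufficiently small $\nu>0$. If $w,w_1,\dots,w_k$ have modulus at most $L^\nu$ and distance at least $c$ from $\mathbb R$, then (35) is $O(L^{-1/40+C_k\nu})$.*

*Proof.* In this proof the symbol $\prec$ also absorbs factors $L^{C_k\nu}$. Let $z=E_*+\gamma w$ and $z_j=E_*+\gamma w_j$. We compare each of these points with $E_*+iL^{-2/3}$ through (28) and (29). By Lemma 5, at each of them,
$$\mathcal M\prec1,\quad\|G\|_2\prec L^{2/3},\quad\Theta\prec\vartheta^{1/2}L^{2/3},\quad\|G^2\|_2\prec L^{4/3},\quad\|d^*(G^2)\|_2\prec\vartheta^{1/2}L^{4/3}. \tag{36}$$
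The same comparison shows that (14) holds with $\Lambda=L^{1/3+2\nu}$. The proof of Lemma 4 thus applies with $\psi\prec L^{-1/3}$. We keep its notation, adding an index $j$ for quantities evaluated at $z_j$.

Let $\mathcal F=\prod_j\mathcal M(w_j)$ and $\mathcal F_j=\prod_{l\ne j}\mathcal M(w_l)$. A prime indicates that observation $n$ is deleted. By (23), $L\gamma(m_j-\mu_j)\prec|s|L^{-1/3}$. Expanding $\mathcal F$ around $\mathcal F'$ and using (26) and (27), we get
$$\mathbb E_n[\mathcal F\,\mathrm{Tr}Z_n]=L\gamma\sum_j\mathcal F_j'\,\mathbb E_n[(m_j-\mu_j)\mathrm{Tr}Z_n]+O_\prec(s^2L^{-3/4+3\varepsilon}). \tag{37}$$
Put $B_j=(G_j'^2)^\circ$. The variable $\mathrm{Tr}\,VA+\alpha\,\mathrm{Tr}\,qA$ is centered under $\mathbb E_n$, and $\mathrm{Tr}\,T_j$ does not depend on $u$. So (23) and (27) give
$$L\,\mathbb E_n[(m_j-\mu_j)\mathrm{Tr}Z_n]=-\mathbb E_n\big[(\mathrm{Tr}\,VA+\alpha\,\mathrm{Tr}\,qA)\,\mathrm{Tr}\,T_jB_j\big]+O_\prec(s^2L^{-1/4+3\varepsilon}).$$

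Consider first the term containing $q$. We have $\mathrm{Tr}\,qA=\mathrm{Tr}\,vb=\mathrm{Tr}(d(v)d(b))/(M+2)$, and $d(v)\in\mathcal V_1$. By (11), we may therefore replace $B_j$ by $\Pi_1B_j$ in this term. By (9) and (21), it is then $O_\prec(s^2\psi\cdot|s|\,\|d^*B_j\|_2/L)$, which is $O_\prec(s^2\vartheta^{1/2})$ by (36).

For the other term, (9) and (36) give
$$\mathbb E_n[\mathrm{Tr}\,VA\ \mathrm{Tr}\,T_jB_j]=L^{-2}\,\mathrm{Tr}(VT_j)\,\mathrm{Tr}(AB_j)+O_\prec(s^2\vartheta).$$
Both $1+s\mu$ and $1+s\mu_j$ equal $(1+s)^{-1}+O_\prec(L^{-1/5})$. The description of the eigenvalues of $h$ then shows that
$$\mathrm{Tr}(VT_j)=s^2(1+s)^3+O_\prec(s^2L^{-1/5}).$$
By (23), we also have $\mathrm{Tr}(AB_j)=\mathrm{Tr}(GG_j^2)+O_\prec(L^{5/3})$ and $\mathcal F_j'=\mathcal F_j+O_\prec(L^{-1/3})$. Finally, $\mathrm{Tr}(GG_j^2)=\gamma^{-3}\mathcal K(w,w_j)=O_\prec(L^2)$.

We insert these estimates in (37), sum over $n$, and use (24) and $Ns^2=L$. This gives
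$$\mathbb E[P(z,m)\mathcal F]=-\frac{(1+s)^3}{(L\gamma)^2}\sum_j\mathbb E[\mathcal K(w,w_j)\mathcal F_j]+O_\prec(\vartheta^{1/2}L^{-2/3}).$$
On the other hand, (13) and $L^2\gamma^3=(1+s)^4$ give
$$P(z,m)=\frac{(1+s)^3}{(L\gamma)^2}\big(\mathcal M(w)^2-w+O_\prec(L^{-1/5})\big).$$
Since $L\gamma\asymp L^{1/3}$ and $\vartheta^{1/2}\le L^{-1/40}$, the lemma follows. ∎

**Proposition 2.** *Under (2), $\ \gamma^{-1}\big(\lambda_{\max}(K(\theta)/s)-E(s,\theta)\big)\Longrightarrow F_2$.*

*Proof.* By Lemma 6 and Theorem 2, $\sum_i\delta_{x_i}$ converges to the Airy process. It remains to show that no point escapes to $+\infty$.

Let $w=x+i$ with $1\le x\le L^\nu/2$, and put $\mathcal P=\mathcal M(w)^2-w$. Taking imaginary and real parts gives
$$2|\mathrm{Re}\,\mathcal M|\,\mathrm{Im}\,\mathcal M\le1+|\mathcal P|,\qquad(\mathrm{Im}\,\mathcal M)^2\le(\mathrm{Re}\,\mathcal M)^2+|\mathcal P|.$$
Hence $|\mathcal M|\,\mathrm{Im}\,\mathcal M\le C(1+|\mathcal P|)$. Moreover $|\mathcal K(w,w)|$ and $|\mathcal K(w,\bar w)|$ are at most $\mathrm{Im}\,\mathcal M(w)$. Apply Lemma 6 to each monomial of $\mathcal P\bar{\mathcal P}^2$, viewed as a polynomial in $\mathcal M(w)$ and $\mathcal M(\bar w)$. For small $\nu$, this gives
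$$\mathbb E|\mathcal P|^4\le C\,\mathbb E\big[(1+|\mathcal P|)|\mathcal P|^2\big]+o(1).$$
So $\mathbb E|\mathcal P|^4=O(1)$, uniformly in $x$.

If some $x_i$ lies in $[x,x+1]$, then $\mathrm{Im}\,\mathcal M\ge1/2$, and therefore $x\le|\mathcal M|^2+|\mathcal P|\le C(1+|\mathcal P|)^2$. This event has probability $O(x^{-2})$. We sum over integers $x$, and use (32) beyond $L^\nu/2$. We obtain $\mathbb P(\max_ix_i>t)\le C/t+o(1)$, and so $\max_ix_i\Rightarrow F_2$.

This holds for every admissible sequence of radii, hence also after integrating over them. Lemma 3(i) and $\chi\prec L^{-3/4}$ complete the proof. ∎

*Proof of Theorem 1.* By passing to subsequences, we may treat the cases $N\le L^8$ and $N>L^8$ separately.

If $N\le L^8$, (33) is Proposition 2 with $\theta=1$. For (34), fix $t\in\mathbb R$, and take $x=2+s+\gamma t$ and $\theta=1+sx=(1+s)^2+s\gamma t$. By (3), $E(s,\theta)=2+s+O(\gamma/M)$. Then (1) and Proposition 2 give $\mathbb P(\lambda_{\max}(\tilde K_N/s)\le x)\to F_2(t)$.

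If $N>L^8$, we work without conditioning and write
$$K_N=\frac1N\sum_nX_n-\rho(\hat R_N-I),\qquad X_n=\tfrac12\rho(y_ny_n^*)-d(y_ny_n^*)+I.$$
The matrix $X_n$ is the Wick ordered form of $\frac12\rho(y_ny_n^*)$. Wick's formula gives $\mathbb EX_n=0$ and $\mathbb E(\mathrm{Tr}AX_n)^2=\|A\|_2^2$ for Hermitian $A$. The $X_n$ are thus i.i.d. isotropic vectors in a real space of dimension $L^2$, and $\mathbb E\|X_n\|_2^3=O(L^3)$.

For centered isotropic i.i.d. vectors in $\mathbb R^k$, Bentkus [4] proved that $N^{-1/2}\sum X_n$ and a standard Gaussian vector give the same probability to every convex set, up to $Ck^{1/4}N^{-1/2}\mathbb E\|X_1\|_2^3$. Here this error is $O(L^{-1/2})$. The sets $\{\lambda_{\max}\le x\}$ are convex, so the largest eigenvalue of $(sN)^{-1}\sum X_n$ has the GUE limit.

Finally, $|s|\le L^{-7/2}$ and $\|\hat R_N-I\|_2=O_{\mathbb P}(|s|)$. Both $K_N/s$ and $\tilde K_N/s$ therefore differ from $(sN)^{-1}\sum X_n$ by $O_{\mathbb P}(|s|\sqrt L)=o_{\mathbb P}(L^{-2/3})$ in norm. This proves (33) and (34). ∎

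Let us comment on these results. The correction in (33), divided by the scale of the fluctuations, has order $c_NM^{1/3}$. The MP endpoint is thus a valid centering for $\hat C_N$ if and only if $N/M^{7/3}\to\infty$. For the values $M=50$ and $N=6000$ used in [11], the correction to the largest eigenvalue is about 2.0 on the Tracy-Widom scale, whereas the standard deviation of $F_2$ is about 0.9.

The approximation $\hat R_N\simeq\sigma^2I$ corresponds to $\theta=0$, which Proposition 2 also covers. It leads to the wrong centering, because $E(s,0)\neq E(s,1)$ in general. For the largest eigenvalue, the difference is always of order $M^{1/3}$ on the Tracy-Widom scale.

Statement (34) involves no unknown parameter. The test which declares a non-Gaussian component present when
$$\lambda_{\max}(\tilde K_N)>2\sqrt{c_N}+c_N+\sqrt{c_N}\,(1+\sqrt{c_N})^{4/3}L^{-2/3}F_2^{-1}(1-\alpha)$$
has asymptotic false alarm probability $\alpha$, whatever the spatial covariance of the noise.

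## 5 Concluding remarks.

We have obtained the limit laws of the extreme eigenvalues of the estimated fourth-order cumulants matrix, with or without whitening, for all sample sizes of order $M^2$ or larger. The smallest eigenvalue is not covered when $c_N$ approaches or exceeds 1, since the bottom of the limiting spectrum is then no longer a soft edge. The proof uses the unitary invariance of circular complex noise. Real observations, and observations containing sources, would require a substitute for Lemma 1.
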